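# Near-Centralized Utility in Private Decentralized Empirical Risk Minimization without Oblivious Transfer: An Oracle Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study strongly convex decentralized empirical risk minimization when each node requires differential privacy against all the other nodes together. Secure computation based on oblivious transfer (OT) attains the error of a trusted curator in this setting. We show that relativizing arguments cannot prove OT necessary for coming close to that error. For semi-honest, uniform polynomial-time adversaries, we prove two results. *i*) For every function $\omega\to\infty$ of the security parameter, there is an oracle relative to which private dual averaging is within a factor $O(\omega)$ of the centralized error, yet OT does not exist. *ii*) No fully black-box construction obtains OT from protocols whose error is a fixed, sufficiently large multiple of the centralized error; twice the curator's noise variance suffices. Both results also cover the summation of $n$ bits. They contrast with two-party XOR and inner product, for which accurate private protocols imply OT by black-box reductions.

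*Keywords:* Differential privacy, distributed optimization, dual averaging, oblivious transfer, black-box separations.

## 1. INTRODUCTION

In decentralized learning, $n$ nodes with $q$ records each fit a common model in $\mathbb R^m$ by exchanging messages. Liu et al. (2022) made dual averaging (Xiao, 2009; Duchi et al., 2011) differentially private for this task, and asked whether a network can match the utility of a centralized algorithm. For $L$-Lipschitz losses and a $\mu$-strongly convex regularizer, the excess risk of a trusted curator is, up to logarithmic factors (Bassily et al., 2014),

$$R:=\frac{mL^2\ln(2/\delta)}{\mu n^2q^2\epsilon^2}.$$

When each node adds its own noise, the error is of order $nR$. This loss is unavoidable for a broad class of statistically private protocols (Lowy and Razaviyayn, 2023). For sums of bits, the corresponding error $\Omega(\sqrt n)$ is unavoidable with any number of rounds (Beimel et al., 2008; Chan et al., 2012).

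Cryptography can close the gap; Liu et al. (2024) survey its use in decentralized optimization. If many nodes stay outside the curious coalition, they can share the noise through secure aggregation or pairwise secrets (Bonawitz et al., 2017; Allouah et al., 2024). These methods gain nothing when a node distrusts all the others. The known remedy is then to emulate the curator by secure computation (Dwork et al., 2006; Beimel et al., 2008). This uses oblivious transfer (OT), the primitive from which all secure computation can be built.

Existing results suggest that OT is unavoidable. Random oracles do not help for two-party inner product (Haitner et al., 2016), and key agreement does not give optimal accuracy for two-party Boolean functions in a black-box way (Khurana et al., 2014). Sufficiently accurate private protocols for XOR imply OT (Goyal et al., 2016; Haitner et al., 2019). For the inner product of length $k$, error $o(\sqrt k)$ implies key agreement (Haitner et al., 2022), and error $O(k^{1/6})$ implies OT (Haitner et al., 2025). Vadhan (2017) asks for the minimal assumption behind such accuracy gains, and Haitner et al. (2025) leave general functionalities open. For learning, the question is the following. *Does centralized utility without trust require the full power of secure computation?*

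In this work we give a negative answer for relativizing and black-box reductions (Theorem 4). To our knowledge, it is the first such separation for a protocol that beats statistical privacy while tolerating $n-1$ curious nodes.

We construct an oracle that releases noisy sums. It supplies the noise once for the whole network, which removes the factor $n$. The noise has two identically distributed halves, and a curious party can learn one of them. The hidden half suffices for privacy. In any two-party use of the oracle, however, the halves could equally have been added by the two parties themselves, so nothing oblivious takes place. Repeating the split at increasing computational prices keeps an attacker one level ahead of every polynomial-time protocol.

Splitting noise between two parties is how Damgård et al. (1999) showed certain unfair channels to be trivial. A stateless oracle is harder to analyze than a channel, because it has no sessions and its secrets can change hands during a protocol. We handle this by extending the query learner of Barak and Mahmoody (2009), which refines that of Impagliazzo and Rudich (1989). The validity tests in our oracle follow Gertner et al. (2000) and Mahmoody et al. (2014).

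Section 2 fixes the model. Section 3 presents the oracle and the algorithm, and Section 4 gives the separation. The longer proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Basic Setup

The nodes form a connected graph and broadcast by relaying. Node $i$ holds records $D_i=(\xi_i^{(1)},\dots,\xi_i^{(q)})$. The goal is to approximate the minimizer $x^*$ of

$$F(x)=\frac1{nq}\sum_{i=1}^n\sum_{j=1}^q l_i(x,\xi_i^{(j)})+h(x).\tag{1}$$

*Assumption 1.* Each $l_i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$. The function $h$ is proper, closed and $\mu$-strongly convex.

Problems come in families indexed by a security parameter $\lambda$.

*Assumption 2.* The parameters, subgradients of the losses, and minimizers of $h$ plus a linear function are computable in uniform polynomial time. Moreover, $m,nq\le\lambda$, a dataset is encoded in at most $\lambda/10$ bits, $\epsilon\le1$, $\delta\le1/2$, and $1/\epsilon$ and $1/\delta$ are polynomially bounded.

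The size conditions can be met by increasing $\lambda$. A family satisfying both assumptions is *admissible*. The regularized support vector machine with bounded rational data is an example.

### 2.2 Computational Differential Privacy

All participants follow the protocol. The view $V_{-i}(D)$ consists of all messages on all links, together with the data and coins of every node except $i$. We use the indistinguishability notion of Mironov et al. (2009), with uniform adversaries.

*Definition 1.* A protocol is *$(\epsilon,\delta)$-private* if the following holds for every probabilistic polynomial-time $\mathcal D$ and all large $\lambda$. For every $i$ and all datasets $D,D'$ that differ in one record of node $i$,

$$\Pr[\mathcal D(i,D,D',V_{-i}(D))=1]\le e^\epsilon\Pr[\mathcal D(i,D,D',V_{-i}(D'))=1]+\delta .$$

### 2.3 Oblivious Transfer

In an OT protocol, Alice has uniform bits $b_0,b_1$ and Bob has a uniform bit $\chi$. Bob outputs $b_\chi$ except with negligible probability. No polynomial-time attacker has non-negligible advantage in guessing $\chi$ from Alice's view, or $b_{1-\chi}$ from Bob's view. Standard OT implies this semi-honest notion.

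Relative to an oracle, protocols and attackers may all query it. A *fully black-box construction* of OT from a private protocol (Reingold et al., 2004) has two uniform polynomial-time parts. The first implements OT using oracle access to the private protocol. The second violates Definition 1 using oracle access to that protocol and to any successful attacker on the OT.

## 3. PRIVATE DUAL AVERAGING WITH AN AGGREGATION ORACLE

### 3.1 The Oracle

The oracle $\mathcal O$ has independent components for $\lambda=2,3,\dots$, each with a depth $1\le d(\lambda)\le\log_2\lambda$. Put $\ell=\ell(\lambda)=\lambda^2+3\lambda$ and $\sigma=2^{\lambda/2}$.

An *opening* is a pair $s=(u,r)$ with $u\in\{-2^\lambda,\dots,2^\lambda\}^\lambda$ and $r\in\{0,1\}^\lambda$. There are at most $2^\ell$ openings. A *handle* is a string $c$ of $3\ell$ bits, and a *tuple* $C$ is a list of at most $\lambda$ handles. A *token* is a triple $(c,C,\theta)$, where $\theta$ has $3\ell$ bits. Handles and tokens are both called *certificates*.

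Let $H$ assign an independent uniform $3\ell$-bit string to every opening $s$ and every pair $(s,C)$. A handle $c$ is *valid* if $c=H(s)$ for some $s$, and then $s(c)$ denotes the first such opening. A token $(c,C,\theta)$ is *valid* if $c$ is valid and $H(s(c),C)=\theta$.

Let $P_\lambda$ be the law on $\mathbb Z^\lambda$ with independent centered discrete Gaussian coordinates of parameter $\sigma$, conditioned to lie in $[-\lambda\sigma,\lambda\sigma]$. Each tuple $C$ has independent noise vectors $\nu_1(C),\dots,\nu_{d+1}(C)$. For $j\le d$, the vector $\nu_j$ is a sum of $2^{d-j}$ independent draws from $P_\lambda$. The vector $\nu_{d+1}$ is a single draw. There are $2^d$ draws in all, and

$$\nu_j\ \text{ and }\ \nu_{j+1}+\dots+\nu_{d+1}\ \text{ are i.i.d. for each } j\le d.\tag{2}$$

The oracle answers four kinds of query, each of length at least $\lambda$.

- **Hash** returns $H(s)$ or $H(s,C)$.
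- **Test** says whether a certificate is valid.
- **Sum**$(C,\theta_1,\dots,\theta_k)$, for $C=(c_1,\dots,c_k)$, returns $\perp$ unless every $(c_i,C,\theta_i)$ is valid. Otherwise it returns $\sum_iu_i+\sum_j\nu_j(C)$, where $u_i$ is the vector in $s(c_i)$.
- **Leak**$(C,j)$ returns $\nu_j(C)$.

We use two versions. In the *graded* oracle, $d(\lambda)\to\infty$ and Leak$(C,j)$ must be padded to length $\lambda^j$. In the *two-level* oracle, $d=1$, Leak$(C,1)$ needs no padding, and Leak$(C,2)$ must be padded to length $2^\lambda$. The *cost* of an algorithm is the total length of its queries. In both versions, polynomial cost cannot pay for Leak$(C,d+1)$ once $\lambda$ is large.

### 3.2 The Algorithm

Put $\Lambda=\ln(2/\delta)$, $T=n^2q^2$ and $A(t)=t(t+1)/2$. Let $\gamma$ be a rational number that approximates $\sigma q\epsilon/(L\sqrt{72T\Lambda})$ from below, with relative error $o(1)$.

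**Algorithm 1.** Set $z(1)=0$. For $t=1,\dots,T$:

1. Every node computes $x(t)=\operatorname{argmin}_x\{\langle z(t),x\rangle+A(t)h(x)\}$.
2. Node $i$ averages the subgradients of its $q$ losses at $x(t)$. It multiplies the average by $\gamma$, rounds to integers and pads with zeros, obtaining $u_i(t)$.
3. Node $i$ draws $r_i(t)$ uniformly, sets $s_i=(u_i(t),r_i(t))$, and broadcasts $c_i=H(s_i)$.
4. With $C=(c_1,\dots,c_n)$, node $i$ broadcasts $\theta_i=H(s_i,C)$.
5. Every node takes the first $m$ coordinates of Sum$(C,\theta_1,\dots,\theta_n)/(\gamma n)$ as $\hat g(t)$, and sets $z(t+1)=z(t)+t\,\hat g(t)$.

The output is $\tilde x=A(T)^{-1}\sum_t t\,x(t)$.

The weights $t$ are those of Liu et al. (2022). We use full local averages in place of their sampled subgradients, and we do not rely on their theorems. Step 4 ties a node's contribution to one tuple, so the others cannot average away the noise by evaluating it again with new handles.

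### 3.3 Privacy and Utility

Both statements apply to either version of the oracle. They are proved in Appendices A and B.

*Theorem 1.* (Privacy). Fix any auxiliary oracle $\mathcal K$ that does not depend on $\mathcal O$. For almost every $\mathcal O$, Algorithm 1 is $(\epsilon,\delta)$-private relative to $(\mathcal O,\mathcal K)$ on every admissible family.

*Theorem 2.* (Utility). For almost every $\mathcal O$, every admissible family, all large $\lambda$ and all datasets,

$$\mathbb E[F(\tilde x)]-F(x^*)\le150\cdot2^{d(\lambda)}R .$$

## 4. SEPARATION FROM OBLIVIOUS TRANSFER

The next theorem is the core of the paper. It places no limit on local computation, and its probabilities include the choice of $\mathcal O$. The proof is in Appendix C.

*Theorem 3.* (Attack). Consider a candidate OT protocol with at most $Q\ge2$ messages, cost at most $Q$ per party, and error probability at most $0.01$. Let the oracle be graded, or let it be two-level and suppose that the protocol never calls Leak. Then an attacker of cost $\mathrm{poly}(Q)$ guesses $\chi$ from Alice's view, or guesses $b_{1-\chi}$ from Bob's view, with probability at least $0.54$.

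*Theorem 4.* (Separation).

*i*) For every function $\omega(\lambda)\to\infty$ there is an oracle relative to which OT does not exist, while every admissible family has an $(\epsilon,\delta)$-private polynomial-time protocol with excess risk at most $150\,\omega R$ for large $\lambda$.

*ii*) For no admissible family is there a fully black-box construction of OT from $(\epsilon,\delta)$-private protocols with excess risk at most $300R$.

**Proof.** We first make the attackers efficient. Enumerate the clocked polynomial-time oracle protocols. The next move of either attacker in Theorem 3 depends only on the protocol, its security parameter and the attacker's history. Let $\mathcal K$ return this move, bit by bit, on queries padded beyond the protocol's running time. The protocol itself makes only shorter queries to $\mathcal K$. Thus $\mathcal K$ is well defined by induction on query length, and it does not depend on $\mathcal O$.

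Suppose that a protocol covered by Theorem 3 is a secure OT relative to $(\mathcal O,\mathcal K)$ on a set of oracles of positive measure. By Lévy's zero–one law, we can fix finitely many components of $\mathcal O$ so that this set has conditional probability at least $0.999$. Build these finite tables into the protocol. It then never queries those components, and its attackers can simulate their own queries to them. By dominated convergence, the average error is at most $0.001+o(1)$, and each attacker succeeds with probability at most $0.501+o(1)$. This contradicts Theorem 3. Since there are countably many protocols, for almost every $\mathcal O$ none of those covered by Theorem 3 is a secure OT.

For *i*), take the graded oracle with $d=\max\{1,\lfloor\log_2\min\{\omega,\lambda\}\rfloor\}$, and apply Theorems 1 and 2.

For *ii*), we use the two-oracle method of Hsiao and Reyzin (2004). Take the two-level oracle and instantiate the construction with Algorithm 1. The resulting protocol never calls Leak, so it is broken in polynomial time relative to $(\mathcal O,\mathcal K)$. The reduction turns this attack into a polynomial-time violation of privacy, contrary to Theorem 1. ∎

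*Corollary 1.* (Summation). Both parts of Theorem 4 hold for estimating the sum of $n$ private bits, with mean squared error $300\,\omega\Lambda/\epsilon^2$ in *i*) and $600\Lambda/\epsilon^2$ in *ii*).

**Proof.** Take $m=q=1$, $l_i(x,\xi)=-\xi x$ and $h(x)=x^2/2$. The excess risk is half the squared error in the mean of the bits. ∎

*Remark 1.* For constant $\epsilon$ and $\delta=n^{-2}$, statistically private summation has mean squared error $\Omega(n)$ (Chan et al., 2012). With $n=\Theta(\lambda)$ and $\omega=\log\log\lambda$, Corollary 1 gives $O(\log n\log\log n)$ in a world without OT.

*Remark 2.* Theorem 4 limits reductions; it does not implement the aggregator from a standard assumption. Part *i*) concerns uniform algorithms with polynomial security, and the graded oracle loses its privacy at the superpolynomial cost of Leak$(C,d+1)$. We do not decide whether $\omega$ can be constant in part *i*). Part *ii*) applies even when $n$ is fixed.

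## Appendix A. PROOF OF THEOREM 1

We assume throughout that anyone who reads $H(s,C)$ first reads $H(s)$. A set of entries *derives* a handle $c$ if it contains an entry $H(s)=c$. It derives a token $(c,C,\theta)$ if it contains entries $H(s)=c$ and $H(s,C)=\theta$. When $H$ is injective on openings, every derived certificate is valid.

*Lemma 1.* At parameter $\lambda$, the function $H$ is injective on openings except with probability $2^{-\ell}$. Suppose that a process accesses $H$ only by reading entries, and at some moment names a certificate. The probability that this certificate is valid but not yet derived is at most $2^{-2\ell}$.

**Proof.** The first claim is a union bound over pairs of openings. For the second, an unread entry $H(s)$, or an unread entry $H(s,C)$ with the named $C$, must equal the named string. There are at most $2^\ell$ such entries, and each is uniform on $3\ell$ bits. ∎

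We use two published facts. Adding discrete Gaussian noise of parameter $\sigma$ to an integer query of Euclidean sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zero-concentrated DP (zCDP); this noise is $\sigma$-subgaussian and has variance at most $\sigma^2$ (Canonne et al., 2020). The zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta/2)$-DP (Bun and Steinke, 2016).

Fix $i$, two neighboring datasets and a distinguisher. Let Real be the distinguisher's output when the protocol runs on one of these datasets.

Define a second experiment, Sim. In iteration $t$, node $i$ broadcasts independent uniform strings $c$ and $\theta$ in place of its hashes. The simulator receives $u_i(t)+\psi(t)$, where $\psi(t)\sim P_\lambda$ is fresh. It answers all queries using $\mathcal O$, with two exceptions. It declares $c$ and $(c,C,\theta)$ valid, and it answers the Sum query of this iteration with

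$$u_i(t)+\psi(t)+\sum_{k\ne i}u_k(t)+\sum_{j\le d}\nu_j(C).$$

For every fixed $\mathcal O$, Sim depends on $D_i$ only through the vectors $u_i(t)+\psi(t)$. For large $\lambda$, the sensitivity of $u_i(t)$ is at most $2\gamma L/q+\sqrt m\le3\gamma L/q$. Without truncation of the noise, the $T$ vectors are therefore $\rho$-zCDP with $\rho\le\epsilon^2/(16\Lambda)$. Truncation changes their law negligibly. Thus Sim satisfies the privacy inequality with parameters $\epsilon$ and $\delta/2+\mathrm{negl}(\lambda)$.

Let $\mathcal T$ be any polynomial-cost algorithm with a one-bit output, run beforehand on the same oracle. We claim that

$$\big|\mathbb E[\mathcal T\cdot\mathrm{Real}]-\mathbb E[\mathcal T\cdot\mathrm{Sim}]\big|\le\mathrm{poly}(\lambda)2^{-\lambda}.\tag{A.1}$$

By Lemma 1, within this error we may let the oracle at parameter $\lambda$ accept only certificates that have already been derived. Now couple the experiments by setting $H(s_i)=c$, $H(s_i,C)=\theta$ and $\nu_{d+1}(C)=\psi(t)$ in each iteration. Nobody can afford to read $\nu_{d+1}$ directly, and no token for $c$ on another tuple is derived. The experiments therefore agree unless one of two events occurs:

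- Some $r_i(t)$ repeats, or appears in another participant's hash query.
- Some $c$ equals a previously named string or another hash value.

Sim never uses $r_i(t)$, so the first event has probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$. The second is less likely. This proves (A.1).

Put $G(\mathcal O)=\Pr[\mathrm{Real}=1\mid\mathcal O]-\Pr[\mathrm{Sim}=1\mid\mathcal O]$. Taking $\mathcal T$ to be an independent copy of Real, and then of Sim, gives $\mathbb EG^2\le\mathrm{poly}(\lambda)2^{-\lambda}$. Hence $|G|>2^{-\lambda/4}$ has probability at most $\mathrm{poly}(\lambda)2^{-\lambda/2}$.

There are $O(\lambda2^{\lambda/5})$ choices of node and datasets. By a union bound and the Borel–Cantelli lemma, almost surely $|G|\le2^{-\lambda/4}$ for all choices and all large $\lambda$. Since $1/\delta$ is polynomially bounded, Definition 1 follows. There are only countably many distinguishers and admissible families, so this holds for all of them at once. ∎

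## Appendix B. PROOF OF THEOREM 2

Almost surely, $H$ is injective on openings for all large $\lambda$. In that case $\hat g(t)$ is the average subgradient plus noise and a rounding error of norm at most $\sqrt m/\gamma$.

The noise is truncated, so $\|\hat g(t)\|\le\mathrm{poly}(\lambda)L$. The point $x(t)$ minimizes $h+\langle z(t)/A(t),\cdot\rangle$, and $x^*$ minimizes $h+\langle g^*,\cdot\rangle$ for some $g^*$ with $\|g^*\|\le L$. Consequently,

$$\|x(t)-x^*\|\le\mathrm{poly}(\lambda)\frac L\mu,\qquad F(x(t))-F(x^*)\le\mathrm{poly}(\lambda)\frac{L^2}\mu.\tag{B.1}$$

Let $\Phi(t)=\min_x\{\langle z(t+1),x\rangle+A(t)h(x)\}$, with $\Phi(0)=0$. Strong convexity of the objective defining $x(t)$ gives

$$\Phi(t)\ge\Phi(t-1)+t\big(\langle\hat g(t),x(t)\rangle+h(x(t))\big)-\frac{t^2\|\hat g(t)\|^2}{2\mu A(t)}.$$

Sum over $t$, bound $\Phi(T)$ by the objective at $x^*$, and use $t^2\le2A(t)$. This yields

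$$\sum_{t=1}^Tt\big(\langle\hat g(t),x(t)-x^*\rangle+h(x(t))-h(x^*)\big)\le\frac1\mu\sum_{t=1}^T\|\hat g(t)\|^2.\tag{B.2}$$

Suppose first that every iteration uses fresh noise. The noise is centered, and

$$\mathbb E\|\hat g(t)\|^2\le(1+o(1))L^2+\frac{2^dm\sigma^2}{\gamma^2n^2}.$$

By (B.1), rounding contributes $o(R)$ to the risk. Convexity and (B.2) then bound the expected excess risk by

$$\frac{2\max_t\mathbb E\|\hat g(t)\|^2}{\mu(T+1)}+o(R)\le(2+144\cdot2^d)(1+o(1))R.$$

It remains to fix the oracle. Condition on injectivity and run the algorithm twice with the same $\mathcal O$. Unless a string $r_1(t)$ repeats, all $2T$ tuples are distinct. The two runs are therefore within statistical distance $\mathrm{poly}(\lambda)2^{-\lambda}$ of independent runs with fresh noise.

By (B.1), the expected excess risk given $\mathcal O$ thus deviates from its fresh-noise value by at most $\mathrm{poly}(\lambda)2^{-\lambda}(L^2/\mu)^2$ in mean square. Apply Chebyshev's inequality at $2^{-\lambda/4}L^2/\mu=o(R)$, take a union bound over datasets, and use Borel–Cantelli as in Appendix A. ∎

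## Appendix C. PROOF OF THEOREM 3

We construct an experiment in which the two views are nearly independent given a public record. We then show that either party can reconstruct this record from a real execution.

### C.1 Normalization

Set

$$N=(Q+2)(3Q+1),\quad\zeta=10^{-4},\quad\eta=\zeta/N,\quad M=N^2/\zeta^2,\quad\ell_0=\lceil\log_2(10MQ/\zeta)\rceil.$$

Only parameters $\lambda\le Q$ are queried. Call $\lambda$ *small* if $\ell(\lambda)\le\ell_0$, and *large* otherwise.

We divide the noise at each tuple into a list $\Gamma(C)$ of components, with sum $\bar\Gamma(C)$, and two further parts $\varphi(C)$ and $\varphi'(C)$.

- If $\lambda$ is small, or the oracle is graded and $\lambda^d\le Q$, then $\Gamma$ lists all components and $\varphi=\varphi'=0$.
- Otherwise, for the graded oracle, let $j<d$ be largest with $\lambda^j\le Q$. Put $\Gamma=(\nu_1,\dots,\nu_j)$, $\varphi=\nu_{j+1}$ and $\varphi'=\nu_{j+2}+\dots+\nu_{d+1}$.
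- Otherwise, for the two-level oracle, $\Gamma$ is empty, $\varphi=\nu_1$ and $\varphi'=\nu_2$.

By (2), $\varphi$ and $\varphi'$ are i.i.d. and independent of $\Gamma$. The protocol's Leak queries are answered by $\Gamma$. An attacker can read both $\Gamma$ and $\varphi$ at cost $\mathrm{poly}(Q)$: the padding is at most $2^{\ell_0}$ at small parameters and at most $Q^2$ at large ones.

At small parameters, fix all values $H(s)$ and treat them as public constants. An attacker can read these $\mathrm{poly}(Q)$ values. The parties compute Test and Sum at small parameters from these constants, entries $H(s,C)$, and $\Gamma$. From now on, certificates refer only to large parameters.

Let each party test the tokens of a Sum query before making it. Each party now makes at most $3Q$ queries. Pad the protocol with idle steps to a fixed schedule of $N$ steps, each holding one query or one message. These changes preserve messages and outputs, and an attacker can make the extra queries itself. We enforce the bounds on steps and queries for every sequence of answers.

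### C.2 The Local Experiment

The experiment has tables $H,\Gamma,\varphi_A,\varphi_B$ with independent entries, where $\varphi_A$ and $\varphi_B$ are distributed as $\varphi$. Alice and Bob run the protocol, but answer Test and Sum locally with help from a third participant, the *learner*.

The public record $\pi$ contains the step count, the messages, the learner's entries, and everything published, announced or released below. The views $X$ of Alice and $Y$ of Bob contain their inputs, coins and the entries they have read. A participant *can open* $c$ if it has read an entry $H(s)=c$.

An *item* is a hash input, a certificate or a tuple. A party *touches* the hash inputs it queries, the certificates it tests or derives, and the tuples of its Sum queries and its reads of $\Gamma$. Each step touches at most two new items.

*Publishing* an item makes it public and has the following effects.

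**(P1)** For a hash input, the learner reads its entry. For $(s,C)$, it publishes $s$ first. The derived certificate becomes public without further action.

**(P2)** For a certificate, each party announces whether its own entries derive it. If either does, the certificate is *confirmed*. For a token $(c,C,\theta)$, the tuple $C$ is published first, unless it is already public.

**(P3)** For a tuple $C$, the learner reads $\Gamma(C)$. At a large parameter, each party $P$ announces the set $I_P$ of positions whose handles it can open but the learner cannot. The tuple is *live* if the learner can open every position outside $I_A\cup I_B$. Put $J_A=I_A\setminus I_B$ and $J_B=I_B\setminus I_A$. These sets are not updated later.

**(P4)** After each publication, consider each live tuple $C$ and each party $P$. Suppose that, for every $i\in J_P$, the learner can open $c_i$ or some token $(c_i,C,\theta)$ is confirmed. Then

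$$Z_P(C)=\sum_{i\in J_P}u_i+\varphi_P(C)$$

is released, once. Party $P$ releases it if $J_P\neq\emptyset$. Otherwise the learner reads $\varphi_P(C)$ and releases it.

Party $P$, whose counterpart is $P'$, answers its own queries as follows.

**(A1)** Hash and Leak are answered from the tables.

**(A2)** Test accepts exactly the certificates that are confirmed, derived by $P$, or derived by the learner.

**(A3)** Sum returns $\perp$ unless (A2) accepts all its tokens. If they are accepted, there are three cases.

- If $C$ is not public, none of its tokens is confirmed. Hence $P$ or the learner can open every handle. Party $P$ reads $\Gamma(C),\varphi_A(C),\varphi_B(C)$ and computes the noisy sum.
- If $C$ is live and $Z_{P'}(C)$ has been released, $P$ reads $\varphi_P(C)$ and returns $\sum_{i\notin J_{P'}}u_i+\bar\Gamma(C)+\varphi_P(C)+Z_{P'}(C)$. The required openings are known to $P$ or the learner.
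- Otherwise the answer is $\perp$.

Call a state *separated* if no non-public item has been touched by both parties. After each step, the learner looks for a non-public item that has been touched with probability at least $\eta$, conditional on $\pi$ and on separation. It publishes the first such item and repeats until none remains. It does nothing if the conditioning event has probability zero. After $M$ such choices in total, it is *exhausted* and stops.

These rules define the experiment inductively. The learner's actions depend only on $\pi$, and a party's actions depend only on $\pi$ and its own view.

### C.3 Near Independence

*Lemma 2.* Fix $\pi$ after a step or a completed publication. There are distributions $f$ and $g$ such that the law of $(X,Y)$, conditional on $\pi$ and separation, is $f\times g$ conditioned on separation.

**Proof.** We first claim that, for a public tuple $C$, an entry $\varphi_P(C)$ not read by the learner can have been read only by $P$. The other party reads it only through (A3), before $C$ is public. Every position can then be opened by that party or by the learner. At publication, $C$ is therefore live and $J_P=\emptyset$, so the learner reads the entry in (P4). This proves the claim.

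Now take $X$ and $Y$ from two possibly different separated histories with record $\pi$. Suppose they touch no common non-public item. Outside the learner's entries, they have read disjoint sets of entries. For hash entries and non-public tuples this follows from separation, and for public tuples it follows from the claim.

Any tables extending all these entries, together with the inputs and coins in $X$ and $Y$, reproduce $(\pi,X,Y)$ by induction on the actions. Since entries are independent, the probability of this history is a product of a factor depending on $\pi$, one depending on $(X,\pi)$, and one depending on $(Y,\pi)$. Normalize the last two over the views that occur in separated histories. ∎

*Lemma 3.* Except with probability $4.5\zeta$, the state is always separated and the learner is never exhausted. The final law of $(\pi,X,Y)$ is within statistical distance $8\zeta$ of a law $\mathbb P^*$ under which $X$ and $Y$ are independent given $\pi$.

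**Proof.** We follow the graph argument of Barak and Mahmoody (2009). Fix $\pi$ at the end of a learning phase, with the learner not exhausted. Join $X$ to $Y$ if the pair is separated. Let $\deg X$ be the $g$-measure of the neighbors of $X$, and define $\deg Y$ using $f$. All degrees are positive. Let $e$ be the $(f\times g)$-measure of the edges.

Given separation, $Y$ has law $g(Y)\deg(Y)/e$. A view touches at most $2N$ items, and each non-public item is touched with conditional probability below $\eta$. Hence, for every $X$,

$$\sum_{Y\not\sim X}g(Y)\deg Y\le2\zeta e,$$

and the symmetric inequality holds for every $Y$.

Let $d_0$ be the least degree on either side, attained at $X$, say. Then

$$(1-d_0)d_0\le2\zeta e,\qquad(1-2\zeta)e\le\sum_{Y\sim X}g(Y)\deg Y\le d_0.$$

It follows that $e\ge d_0\ge1-3\zeta$. The conditional law of $(X,Y)$ is thus within $3\zeta$ of $f\times g$. Moreover, any fixed non-public item is touched under $g$ with probability at most $e\eta/d_0$.

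Suppose that Alice makes the next query; the case of Bob is symmetric. The item named by her query is determined by $(X,\pi)$. The conditional probability that it is non-public and touched by Bob is at most $\eta/d_0\le2\eta$.

Otherwise, separation can fail only through a newly derived, non-public certificate. Its hash entry is then fresh, so it equals one of Bob's items with probability at most $2N2^{-3\ell_0}$. Publications preserve separation. Summing over steps, separation fails before exhaustion with probability at most $2.5\zeta$.

Conditional on $\pi$ and separation, each item chosen by the learner has been touched with probability at least $\eta$. The chosen items are distinct, and at most $2N$ items are ever touched. The expected number of choices made in separated states is therefore at most $2N/\eta$. Exhaustion before a failure of separation has probability at most $2N/(\eta M)=2\zeta$.

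Finally, define $\mathbb P^*$ by using $f\times g$ given each final record $\pi$. Use any product law where the learner is exhausted or separation has probability zero. The statistical distance is at most $4.5\zeta+3\zeta$. ∎

### C.4 Reconstruction from a Real Execution

A certificate is *named* when it is tested, published under (P2), or listed in a tuple being published. This happens at most $3MQ$ times. An *accident* occurs if $H$ is not injective on openings at some large parameter, or if a certificate is valid but underived when named. The local experiment accesses $H$ only by reading entries. By Lemma 1, accidents have probability at most $2^{-\ell_0}+3MQ2^{-2\ell_0}\le\zeta/2$.

Let $\mathcal E$ be the event that there is no accident, no failure of separation and no exhaustion. Then $\Pr[\mathcal E]\ge1-5\zeta$.

Couple the local experiment with a real execution using the same inputs, coins, $H$ and $\Gamma$. For the attack from Alice's view, set $(\varphi_A,\varphi_B)=(\varphi,\varphi')$. For the attack from Bob's view, set $(\varphi_A,\varphi_B)=(\varphi',\varphi)$. Since $\varphi$ and $\varphi'$ are i.i.d., both couplings give the same law for the local experiment.

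*Lemma 4.* On $\mathcal E$, the two executions have the same messages and outputs. Under its own coupling, each attacker reconstructs $\pi$ from its real view at cost $\mathrm{poly}(Q)$.

**Proof.** We first check that the local answers are correct. A certificate accepted by (A2) is valid, by injectivity.

Conversely, suppose Alice tests a valid certificate that neither she nor the learner derives. Since there is no accident, Bob derives it. Both parties have now touched it, so it is public, and it must have been published under (P2). It was already derived at that time, necessarily by Bob, who confirmed it. Thus (A2) accepts it.

Next consider a Sum query by Alice whose tokens are all valid. They were tested earlier, so (A2) accepts them. If $C$ is not public, (A3) returns the correct value. If $C$ is public, it is live, because each of its handles was derived when $C$ was published.

For $i\in J_B$, the token is confirmed, derived by the learner, or derived by Alice. In the last case both parties have touched the unique opening of $c_i$, so that opening is public. In every case the condition of (P4) holds at position $i$. Hence $Z_B(C)$ has been released, and (A3) returns the correct value. The same reasoning applies to Bob, so the executions agree by induction.

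Alice's attacker now rebuilds $\pi$ in order. It knows the messages, computes the learner's choices from the record so far, and reads $H$ and $\Gamma$ from the oracle. Alice's announcements follow from her view. The values $Z_A(C)$ follow from her view and $\varphi_A=\varphi$, which the attacker can read.

It remains to recover Bob's contributions.

- In (P2), the certificate was not public, so the learner does not derive it. By separation and the absence of accidents, Bob derives it exactly when it is valid and Alice does not derive it. One Test query decides this.
- In (P3), $i\in I_B$ exactly when $c_i$ is valid and neither Alice nor the learner can open it. Here we also use uniqueness of openings. Test queries again suffice.
- When $Z_B(C)$ is released, the attacker can assemble valid tokens for all of $C$. Outside $J_B$, Alice or the learner knows the openings. Inside $J_B$, (P4) provides a public opening or a confirmed token. The attacker calls Sum and subtracts $\sum_{i\notin J_B}u_i+\bar\Gamma(C)+\varphi(C)$. What remains is $\sum_{i\in J_B}u_i+\varphi'(C)=Z_B(C)$.

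The learner makes at most $M$ choices, so the cost is $\mathrm{poly}(Q)$. Bob's attacker is symmetric. ∎

### C.5 The Attack

Under $\mathbb P^*$, Bob's output is wrong with probability at most $0.01+13\zeta<0.012$. Let $p(\pi)=\min_k\mathbb P^*(\chi=k\mid\pi)$, and let $e_k(\pi)\le1/2$ be the error of the best guess of $b_k$ given $\pi$.

Given $\pi$, Bob's choice and output are independent of $(b_0,b_1)$. If he chooses $k$, he therefore errs with probability at least $e_k(\pi)$. Hence

$$\mathbb E^*\big[p\,(e_0+e_1)\big]\le0.012.$$

If $\mathbb E^*p\le0.45$, the best guess of $\chi$ from $\pi$ succeeds with probability at least $0.55$.

Otherwise, Markov's inequality for $1/2-p$ gives $\mathbb P^*(p<1/4)\le0.2$. The best guess of $b_{1-\chi}$ from $(\pi,\chi)$ then errs with probability at most $0.2\cdot\tfrac12+4\cdot0.012<0.15$.

In the first case Alice's attacker reconstructs $\pi$ and makes the first guess. In the second case Bob's attacker does so and makes the second. By Lemmas 3 and 4, passing to the real execution loses at most $13\zeta$. In either case the success probability is at least $0.54$. ∎
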